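# Can Additional Objectives Make Maximum Matching Easy?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The (1+1) EA can need exponential expected time to find a maximum matching, even in bipartite graphs. We keep the edge encoding and the usual fitness function and add two objectives. They weigh the chosen edges and record which of them collide, up to a tolerated number $c$ of collisions. With $c=1$, the unmodified Global SEMO finds a maximum weight matching of every bipartite graph in expected polynomial time. With a suitable $c=O(\log(\kappa+2))$, it does so in expected time $n^{O(\log(\kappa+2))}$ on every $n$-vertex graph with at most $\kappa$ vertex-disjoint odd cycles. This gives $n^{O(\log n)}$ on all graphs. The proof shows that the Pareto set contains a path of one-bit flips from the empty set to an optimal matching. For these objectives and worst-case initial populations, the logarithmic exponent is necessary, whatever $c$ is chosen.

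**Keywords:** Multi-objective optimization, Running time analysis, Maximum matching

## 1. MOTIVATION

Brockhoff, Friedrich, Hebbinghaus, Klein, Neumann, and Zitzler [2] proved that an added objective can speed up or slow down the search on a plateau function. They motivated their function by the plateaus of combinatorial problems, naming maximum matching, and suggested that such problems might profit from additional objectives as well. Their helpful objective, however, counts the bits that agree with the optimum. For a combinatorial problem, one needs objectives that help on every instance and can be written down without solving it.

Maximum matching is a demanding test of this idea. Giel and Wegener [9] showed that the (1+1) EA approximates it well, but needs exponential expected time to reach the optimum of certain bipartite graphs. Simulated annealing fails in a similar way [14]. The successful multi-objective models for shortest paths [15] and spanning trees [12] exploit that optimal solutions grow by one edge at a time. The general polynomial-time results for covering problems [6] and for matroid intersection [13] give approximations. Exact matching requires long augmenting paths, which must be followed without any gain in fitness. Odd cycles add a second difficulty, since a part of an optimal alternating path need not be optimal (see, e.g., [10]).

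We overcome both difficulties with two additional objectives. Consider graphs with $n$ vertices, $m$ edges, and arbitrary positive integer weights. The objectives have one parameter, the number $c$ of tolerated collisions between edges. For the expected time until Global SEMO finds a maximum weight matching, we show that

(i) it is $O(m^3n^4)$ on bipartite graphs, with $c=1$;

(ii) it is $n^{O(\log(\kappa+2))}$ on graphs with at most $\kappa$ vertex-disjoint odd cycles, with $c=2\lceil\log(\kappa+1)\rceil+4$; this is polynomial for fixed $\kappa$ and $n^{O(\log n)}$ in general;

(iii) for every $c$, it can be $n^{\Omega(\log\kappa)}$ from an unfavorable initial population, provided that $\kappa$ is large and $n\ge\kappa^3$.

The upper bounds hold from every initial population. Thus (ii) and (iii) determine the worst-case exponent for these objectives up to a constant factor. The bound in (ii) also holds for a variant in which both added objectives are quadratic polynomials. We are not aware of a published subexponential bound for the (1+1) EA or Global SEMO that covers even all bipartite graphs.

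Several ingredients are known. Walking along the Pareto set is the strategy of Neumann and Wegener [12]. Keeping one best solution per class underlies evolutionary dynamic programming [4] and quality diversity algorithms [1]. Classifying matchings by the positions of their defects goes back to Jerrum, Sinclair, and Vigoda [11], whose Markov chain can be slow on general graphs [18]. We also use Edmonds' duality theorem [5] and the rule of evaluating the more demanding subexpression first [17]. The main new step is Theorem 2. It states that an optimal augmenting path can be flipped edge by edge so that every intermediate solution has only logarithmically many collisions and is the best one of its size with these collisions.

Sec. 2 introduces the objectives, and Sec. 3 the algorithm. Sec. 4 studies a single augmenting path and settles the bipartite case. Sec. 5 treats general graphs, Sec. 6 proves the lower bound, and Sec. 7 concludes.

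## 2. ADDING OBJECTIVES TO THE MATCHING PROBLEM

Let $G=(V,E)$ be a simple graph with $n$ vertices, edges $e_1,\dots,e_m$, $m\ge2$, and positive integer weights $w$. We identify $x\in\{0,1\}^m$ with a set of edges and write $\oplus$ for the symmetric difference. Logarithms are binary.

A *collision* of $x$ is a pair of edges of $x$ with a common vertex. Let $C(x)$ be the set of collisions. The original objective, to be maximized, is

$$f(x):=\begin{cases}w(x)&\text{if }C(x)=\emptyset,\\-|C(x)|&\text{otherwise.}\end{cases}$$

For unit weights, this follows [9]. We break ties between edge sets by

$$W(x):=\sum_{e_i\in x}\bigl(2^m w(e_i)+2^{i-1}\bigr).$$

The function $W$ is injective, and $W(x)>W(y)$ implies $w(x)\ge w(y)$. The words *heavier* and *heaviest* always refer to $W$.

The *type* of $x$ is the pair $(|x|,C(x))$. Two search points have the same type iff they agree in

$$\tau(x):=|x|+\sum_{\{e_i,e_j\}\in C(x),\ i<j}2^{im+j}.$$

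Fix an integer $c\ge0$ and call $x$ *admissible* if $|C(x)|\le c$. With $R:=W(E)+1$, the additional objectives are

$$g_\pm(x):=\begin{cases}W(x)\pm R\,\tau(x)&\text{if $x$ is admissible,}\\-\infty&\text{otherwise,}\end{cases}$$

where any sufficiently small constant can replace $-\infty$. We maximize

$$\mathrm{MATCH}_c:=(f,g_+,g_-).$$

As usual, $x$ *weakly dominates* $y$ if it is at least as good in every objective, and *dominates* $y$ if it is also better in one. Two points are *incomparable* if neither weakly dominates the other.

**LEMMA 1.** *Every admissible point dominates every inadmissible one, and inadmissible points are ranked by their number of collisions. Admissible points of different types are incomparable. Of two admissible points of the same type, the heavier one dominates. There are at most $S:=n(mn)^c$ admissible types.*

**Proof.** The first statement is immediate. If $x,y$ are admissible and $\tau(x)>\tau(y)$, then $g_+(x)>g_+(y)$ and $g_-(x)<g_-(y)$ by the choice of $R$. Within a type, $g_+$ and $g_-$ increase with $W$, and $f$ does not decrease. Finally, $G$ has fewer than $mn$ pairs of adjacent edges, so there are at most $(mn)^c$ choices for $C(x)$. Each leaves at most $\lfloor n/2\rfloor+1\le n$ values for $|x|$. □

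Call $x$ *efficient* if it is the heaviest point of its type. By Lemma 1, the Pareto set consists of the admissible efficient points.

For an example, take a path with edges $p_1,\dots,p_5$ and the sequence

$$\{p_2,p_4\},\quad\{p_1,p_2,p_4\},\quad\{p_1,p_3,p_4\},\quad\{p_1,p_3,p_5\}.$$

Under $f$, the two middle points are worse than the first and indifferent to each other. Under $\mathrm{MATCH}_1$, all four are incomparable. The position of the collision records how far the augmentation has advanced.

In a larger graph, such a point may be displaced by a heavier one of its type, so we need a criterion for efficiency. Let $U(x)$ be the set of end vertices of the colliding edges of $x$. Let $N(x)$ be the set of edges of $x$ that are in no collision. The points of the same type as $x$ are exactly those obtained by replacing $N(x)$ with a matching of the same size in $G-U(x)$.

**LEMMA 2.** *Let $y\subseteq x$ and $Z\subseteq U(x)$. Suppose that $y$ is the heaviest matching with $|y|$ edges in $G-Z$, and that every edge of $x\setminus y$ is in a collision of $x$. Then $x$ is efficient.*

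**Proof.** We have $N(x)\subseteq y$, and all ends of edges in $y\setminus N(x)$ lie in $U(x)\setminus Z$. Suppose $G-U(x)$ had a matching $N'$ of size $|N(x)|$ that is heavier than $N(x)$. Then $(y\setminus N(x))\cup N'$ would be a matching of size $|y|$ in $G-Z$ that is heavier than $y$. □

## 3. THE ALGORITHM

We use Global SEMO [8] exactly as in [2].

**ALGORITHM 1.** *Global SEMO*

1. *Let the population consist of one uniformly random point of $\{0,1\}^m$.*
2. *Repeat*
   - *Pick a member uniformly at random.*
   - *Form an offspring by flipping each of its bits independently with probability $1/m$.*
   - *Unless a member dominates the offspring, remove all members that the offspring weakly dominates and insert it.*

The *runtime* is the number of iterations until the population contains a maximum weight matching. The added objectives are only a means to this end, and we do not require the whole Pareto front to be found. We also allow Step 1 to be replaced by an arbitrary *initial population*, i.e., a nonempty set of pairwise incomparable points.

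By Lemma 1, the population never has more than $S$ members. An admissible type that is represented stays represented, and an admissible efficient point is kept forever once it has been created.

**LEMMA 3.** *Let $c\ge1$, and let $\emptyset=x_0,x_1,\dots,x_L$ be admissible efficient points such that consecutive ones differ in at most $\beta$ edges. From any initial population, Global SEMO on $\mathrm{MATCH}_c$ obtains all of them in expected time $O(S(m\log m+Lm^\beta))$.*

**Proof.** As long as no admissible point has been found, the population is a single point. Deleting one of its colliding edges is an improvement and has probability at least $1/(em)$. This phase therefore takes expected time $O(m^2n)=O(Sm)$.

Afterwards, the smallest size $k$ of a member never increases. If $k\ge1$, deleting one edge from such a member gives a new admissible type. This has probability at least $k/(emS)$, so $\emptyset$ is found in expected time $O(Sm\log m)$.

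Once $x_i$ is present, each iteration creates $x_{i+1}$ with probability at least $1/(em^\beta S)$. □

## 4. FOLLOWING AN AUGMENTING PATH

Let $\nu$ be the largest size of a matching. For $0\le k\le\nu$, let $M_k$ be the heaviest matching with $k$ edges. These points are efficient, and one of them is a maximum weight matching. Our aim is to connect $M_k$ to $M_{k+1}$ by efficient points. We start with a classical fact.

**LEMMA 4.** *For $k<\nu$, the set $M_k\oplus M_{k+1}$ is a single augmenting path for $M_k$. With $\lambda:=W(M_{k+1})-W(M_k)$, both matchings maximize $\omega(y):=W(y)-\lambda|y|$ over all matchings $y$.*

**Proof.** If two matchings differ in size, some component of their symmetric difference is an augmenting path for the smaller one. Flipping this path in both matchings preserves their total weight.

Applied to $M_k$ and $M_{k+1}$, this gives matchings of sizes $k+1$ and $k$. By uniqueness, they are $M_{k+1}$ and $M_k$, which proves the first claim. Applied to $M_{i-1}$ and $M_{i+1}$, it gives $W(M_{i-1})+W(M_{i+1})\le2W(M_i)$. So $W(M_i)$ is concave in $i$, which proves the second claim. □

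Fix $k$ and write $M:=M_k$ and $M':=M_{k+1}$. We use the duality theorem for matchings [5, 3], see also [16, Ch. 25].

> For integer edge weights $\omega$, there are numbers $\pi_v\ge0$ for $v\in V$, a laminar family $\mathcal B$ of vertex sets of odd size, and numbers $z_B>0$ for $B\in\mathcal B$ such that
> $$\omega(uv)\le\pi_u+\pi_v+\sum_{B\in\mathcal B:\ u,v\in B}z_B\qquad(uv\in E),\tag{1}$$
> and the maximum $\omega$-weight of a matching equals $\sum_v\pi_v+\sum_Bz_B\lfloor|B|/2\rfloor$.

Laminar means that any two members are disjoint or nested. We call the members of $\mathcal B$ *blossoms*. They appear only in the analysis.

Let $Z\subseteq V$ and let $y$ be a matching of $G-Z$. Summing (1) over $y$ gives

$$\omega(y)\le\sum_{v\notin Z}\pi_v+\sum_{B\in\mathcal B}z_B\left\lfloor\frac{|B\setminus Z|}{2}\right\rfloor.\tag{2}$$

Equality holds iff the following three conditions are met.

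- (E1) Every edge of $y$ satisfies (1) with equality.
- (E2) Every vertex $v\notin Z$ with $\pi_v>0$ is covered by $y$.
- (E3) In each blossom $B$, at most one vertex of $B\setminus Z$ has no $y$-partner in $B$.

We may assume that every blossom contains an odd cycle. Indeed, if $G[B]$ is bipartite, we can drop $B$ and raise $\pi$ by $z_B$ on the smaller color class. This preserves (1) and does not increase the dual value.

By Lemma 4, both $M$ and $M'$ satisfy (E1)–(E3) with $Z=\emptyset$.

Let $v_1,\dots,v_{2\ell}$ be the vertices of the path $M\oplus M'$, in order. Its edge $p_i:=v_iv_{i+1}$ belongs to $M'$ for odd $i$ and to $M$ for even $i$. Introduce dummy vertices $v_0$ and $v_{2\ell+1}$ that lie in no blossom. For $0\le i\le2\ell$, *position* $i$ is the gap between $v_i$ and $v_{i+1}$. It is a *boundary* of a blossom $B$ if exactly one of these two vertices is in $B$. We call that vertex the vertex *at* the boundary.

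The next lemma is a form of the known fact that an optimal augmenting path passes through a blossom only once, cf. [7, Cor. 3.2].

**LEMMA 5.** *A blossom $B$ that meets the path has exactly two boundaries, one even and one odd. The vertex at the even boundary is the only vertex of $B$ without an $M$-partner in $B$. The same holds for the odd boundary and $M'$. No two blossoms have boundaries $\{i,j\}$ and $\{i',j'\}$ with $i<i'<j<j'$.*

**Proof.** The vertex at an even boundary has no $M$-partner in $B$, and different even boundaries have different vertices. By (E3), there is at most one even boundary. Likewise, there is at most one odd boundary. The number of boundaries is even and positive, so there is one of each, and (E3) gives the uniqueness of their vertices. Two blossoms with interleaved boundaries would intersect without being nested. □

Call an interval $[s,t]$ of positions *closed* if $s$ and $t$ are even and every blossom whose odd boundary lies in $[s,t]$ has its even boundary there too. It is *trivial* if $s=t$. For a family $\mathcal I$ of pairwise disjoint closed intervals, put

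$$x(\mathcal I):=M\oplus\{p_i: s<i<t\text{ for some }[s,t]\in\mathcal I\}.$$

Trivial intervals have no effect on $x(\mathcal I)$. The interval $[0,2\ell]$ is closed and yields $M'$.

**LEMMA 6.** *The point $x(\mathcal I)$ has one collision for each end of a nontrivial interval other than $0$ and $2\ell$, and no further collisions. It is efficient. It remains efficient if edges are added that each share a vertex with an edge of $x(\mathcal I)$.*

**Proof.** Discard the trivial intervals, and let $D$ be the union of the others. Define

$$y:=M\oplus\{p_i:i\in D,\ 0<i<2\ell\}.$$

Let $Z$ consist of the vertices $v_s$ with $s>0$ and $v_{t+1}$ with $t<2\ell$, where $[s,t]$ ranges over $\mathcal I$. These are the path vertices for which exactly one of the two adjacent positions, namely the even one, is in $D$. They are not covered by $y$.

Call a path vertex *switched* if both adjacent positions are in $D$. At switched vertices, $y$ agrees with $M'$. At all other vertices outside $Z$, it agrees with $M$. Hence $y$ is a matching of $G-Z$ that satisfies (E1) and (E2).

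Condition (E3) is clear for blossoms that miss the path. For any other blossom $B$, consider a vertex of $B\setminus Z$ without a $y$-partner in $B$. By Lemma 5, there are two possibilities.

- It is switched and is the vertex at the odd boundary. Then this boundary is in $D$.
- It is not switched and is the vertex at the even boundary. Then this boundary is not in $D$.

As the intervals are closed, these cannot both occur. So (E3) holds and $y$ attains equality in (2). In particular, $y$ is the heaviest matching of its size in $G-Z$.

The point $x(\mathcal I)$ arises from $y$ by adding the edges $p_s$ with $s>0$ and $p_t$ with $t<2\ell$. Its collisions are the corresponding pairs $\{p_s,p_{s+1}\}$ and $\{p_{t-1},p_t\}$. Thus every added edge is in a collision, and $Z\subseteq U(x(\mathcal I))$. Both properties persist when further colliding edges are added, so Lemma 2 completes the proof. □

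**THEOREM 1.** *On every bipartite graph and from every initial population, the expected runtime of Global SEMO on $\mathrm{MATCH}_1$ is $O(m^3n^4)$.*

**Proof.** There are no blossoms, so $[0,t]$ is closed for $t=0,2,\dots,2\ell$. By Lemma 6, the points $x(\{[0,t]\})$ are efficient and have at most one collision. They lead from $M$ to $M'$ in steps of at most two bit flips. Concatenating these sequences over $k$, we can apply Lemma 3 with $L\le n^2$, $\beta=2$, and $S=mn^2$. □

In particular, the graphs of [9] that take the (1+1) EA exponential time are solved in polynomial time.

## 5. COPING WITH ODD CYCLES

In a general graph, the interval $[0,t]$ need not be closed, and a sweep along the path may leave the Pareto set. We therefore flip several pieces of the path separately and join them later.

**LEMMA 7.** *Every nontrivial closed interval $[s,t]$ contains an odd position $j$ such that $[s,j-1]$ and $[j+1,t]$ are closed. If no blossom has both boundaries in $[s,t]$, one can take $j=s+1$.*

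**Proof.** Let $j$ be the largest position in $[s+1,t]$ such that some blossom has the boundaries $s$ and $j$. If there is none, let $j:=s+1$. In both cases $j$ is odd, and no blossom has one boundary strictly between $s$ and $j$ and the other beyond $j$. This follows from Lemma 5 in the first case and is vacuous in the second.

Consider a blossom with odd boundary $i\in[s,t]$ and even boundary $i'$. As $[s,t]$ is closed, $i'\in[s,t]$. If $i<j$, the preceding observation gives $i'<j$. If $i>j$, it excludes $s<i'<j$, and the choice of $j$ excludes $i'=s$. Hence $i'>j$. □

For $\kappa\ge0$, put $c(\kappa):=2\lceil\log(\kappa+1)\rceil+4$.

**THEOREM 2.** *Suppose that $G$ has at most $\kappa$ vertex-disjoint odd cycles, and let $k<\nu$. Starting from $M_k$, the edges of $M_k\oplus M_{k+1}$ can be flipped one at a time, each exactly once, so that every intermediate point is efficient and has at most $c(\kappa)$ collisions.*

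**Proof.** A *merge* replaces two closed intervals $[s,j-1]$ and $[j+1,t]$ with $[s,t]$, provided that the latter is closed. We first schedule the merges and then carry them out by bit flips.

For a closed interval $I$, let $\alpha(I)$ be the largest number of pairwise disjoint blossoms that have both boundaries in $I$. Every blossom contains an odd cycle, so $\alpha(I)\le\kappa$. Let Lemma 7 split $I$ into $I_1$ and $I_2$. A blossom counted for $I_1$ and one counted for $I_2$ meet the path in disjoint nonempty sets. They are not nested and hence disjoint. Therefore

$$\alpha(I_1)+\alpha(I_2)\le\alpha(I).\tag{3}$$

Put $\varphi(\alpha):=1+\lceil\log(\alpha+1)\rceil$, so that $\varphi(\lfloor\alpha/2\rfloor)=\varphi(\alpha)-1$ for $\alpha\ge1$. We claim that $I$ can be assembled by merges from the trivial intervals it contains, with at most $\varphi(\alpha(I))$ nontrivial intervals present at any time.

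We use induction on the length of $I$, the trivial case being clear. If $\alpha(I)=0$, we can choose $I_1$ trivial. We assemble $I_2$ and merge, which needs one nontrivial interval at a time.

If $\alpha:=\alpha(I)\ge1$, we first assemble the part with the larger $\alpha$-value. We then keep it as a single interval while assembling the other part, and finally merge the two. The first stage needs at most $\varphi(\alpha)$ nontrivial intervals. By (3), the second needs at most $1+\varphi(\lfloor\alpha/2\rfloor)=\varphi(\alpha)$. This proves the claim.

Apply the claim to $[0,2\ell]$. The points $x(\mathcal I)$ of the successive families lead from $M$ to $M'$. By Lemma 6, they have at most $2\varphi(\kappa)$ collisions.

To carry out a merge at position $j$, first insert $p_j$. Then delete $p_{j-1}$ if $s<j-1$, and delete $p_{j+1}$ if $j+1<t$. Each point created in this way consists of the point after the merge and at most two further edges that collide with $p_j$. It is efficient by Lemma 6. The insertion creates at most two collisions and the deletions create none, so there are never more than $2\varphi(\kappa)+2=c(\kappa)$. Each edge is flipped once, when its position becomes interior to an interval. □

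**THEOREM 3.** *On every graph with at most $\kappa$ vertex-disjoint odd cycles and from every initial population, the expected runtime of Global SEMO on $\mathrm{MATCH}_{c(\kappa)}$ is*

$$O\bigl(mn^3(mn)^{c(\kappa)}\bigr)=n^{O(\log(\kappa+2))}.$$

*In particular, the expected runtime on $\mathrm{MATCH}_{c(n)}$ is $n^{O(\log n)}$ for every graph.*

**Proof.** Theorem 2 gives a sequence of admissible efficient points that starts at $\emptyset$, visits every $M_k$, and consists of at most $n^2$ one-bit flips. Apply Lemma 3 with $\beta=1$. □

The case distinction in the definition of $g_\pm$ only serves to bound the population size. It can be avoided.

**THEOREM 4.** *The bound $n^{O(\log(\kappa+2))}$ of Theorem 3 also holds if $g_+$ and $g_-$ are replaced by two explicit quadratic polynomials. Their quadratic terms are the products $x_ix_j$ of adjacent edges, and their coefficients depend only on $m$, $\kappa$, the edge indices, and the weights.*

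**Proof.** Let $c:=c(\kappa)$ and let $q$ be a prime with $2m^2<q<4m^2$. For all $x$, define

$$\tau'(x):=|x|+\sum_{\substack{i<j\\ e_i\cap e_j\ne\emptyset}}x_ix_j\sum_{k=0}^{c}\bigl((im+j)^k\bmod q\bigr)\,q^{2k+2}$$

and $g'_\pm:=W\pm R\tau'$. In base $q^2$, no carries occur in this sum. Hence $\tau'(x)<q^{2c+4}$, and $\tau'(x)$ determines $|x|$, $|C(x)|$, and the first $c$ power sums modulo $q$ of the labels $im+j$ of the collisions.

The labels are distinct modulo $q$, and $|C(x)|<q$. If $|C(x)|\le c$, Newton's identities therefore recover the set of labels. So a point with at most $c$ collisions shares its $\tau'$-value exactly with the points of its type.

As in Lemma 1, points with different $\tau'$-values are incomparable, and among points with equal value the heavier one dominates. The population thus has at most $q^{2c+4}=n^{O(c)}$ members. It never loses a $\tau'$-value or an efficient point with at most $c$ collisions. The proofs of Lemma 3 and Theorem 3 apply with this bound in place of $S$, and the first phase is not needed. □

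## 6. THE PRICE OF ODD CYCLES

A small tolerance $c$ keeps the population small, whereas Theorem 2 asks for a logarithmic one. We now show that no choice of $c$ avoids a logarithmic exponent.

**THEOREM 5.** *For every sufficiently large $\kappa$ and every $n\ge\kappa^3$, there is an $n$-vertex graph with unit weights, maximum degree 4, at most $\kappa$ vertex-disjoint odd cycles, and an edge numbering such that the following holds. For every $c\ge0$, there is an initial population from which the expected runtime of Global SEMO on $\mathrm{MATCH}_c$ is $n^{\Omega(\log\kappa)}$. If $c\le(\log\kappa)/25$, it is $n^{\Omega(\sqrt\kappa)}$.*

The graph is built from *gadgets*, each with a left and a right *port*. A gadget of height 0 is a single *base edge*, whose ends are the ports. A gadget $H$ of height $h\ge1$ has two children $X,Y$ of height $h-1$, with ports $a_X,b_X$ and $a_Y,b_Y$. It also has four vertices $a,a',b',b$ of its own, of which $a$ and $b$ are its ports. Its new edges are

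- the base edges $aa'$ and $b'b$,
- the links $a'a_X$, $b_Xa_Y$, and $b_Yb'$,
- the shortcuts $a'b$, $ab'$, $a'b_X$, and $a_Yb'$.

Gadgets are mirror symmetric. Their base edges form a perfect matching, and base edges and links together form a Hamiltonian path between the ports.

Let $r:=\lfloor(\log\kappa)/4\rfloor-1$ and $d:=4r$, so that $\kappa/256<2^d\le\kappa/16$. The *core* is a gadget of height $d$ with a pendant vertex attached to each port. It has $6\cdot2^d-2$ vertices and $10\cdot2^d-7$ edges, both fewer than $\kappa$. We fill the graph up to $n$ vertices with disjoint paths of two edges and at most two isolated vertices. There are at least $n/4$ such paths, so $m\ge n/2$. All odd cycles lie in the core.

The base edges receive the highest indices. Among them, those introduced at a smaller height receive higher indices. Of two edge sets of equal size, the heavier one contains the highest-numbered edge in which they differ.

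For a search point $x$, let $\sigma(H):=1$ if each port of $H$ is incident to an edge of $x$ that leaves $H$, and $\sigma(H):=0$ otherwise. Let $u(x)$ be the sum of $\sigma$ over the $2^d$ gadgets of height 0. Flipping a core edge changes $u$ by at most 2, and other flips do not change it.

Gadgets have an even number of vertices. This gives a *parity rule*: if every vertex of a gadget is covered exactly once, then either both ports or none are matched to the outside.

Every maximum matching has $u=2^d$. Indeed, it is perfect on the core, so the pendant vertices force $\sigma=1$ for the top gadget. Whenever $\sigma(H)=1$, the vertices $a'$ and $b'$ must be matched into $X$ and $Y$, respectively. The parity rule then gives $\sigma(X)=\sigma(Y)=1$.

Call $x$ *reduced* if no heavier point $x'$ of its type satisfies $u(x')\le u(x)$. The next lemma shows that reduced points with few collisions miss long ranges of $u$-values. Its last step is the digit counting familiar from cuts in complete binary trees.

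**LEMMA 8.** *If $x$ is reduced and has at most $c$ collisions, the binary expansion of $u(x)$ has at most $6c+1$ maximal blocks of ones.*

**Proof.** Write $U:=U(x)$, so that $|U|\le3c$. If all core edges in $N(x)$ are base edges, every gadget counted by $u(x)$ meets $U$. Then $u(x)\le3c$ and we are done. So assume that $N(x)$ contains a core edge $e$ that is not a base edge.

If a base edge $vv'$ avoids $U$, both its ends are covered by $x$. For suppose that $v$ is uncovered. Insert $vv'$ and delete the edge at $v'$, or delete $e$ if $v'$ is uncovered too. The type is unchanged and $W$ increases. As base edges leave no gadget, $u$ does not increase. This contradicts that $x$ is reduced.

Call a gadget $H$ of positive height *regular* if its four own vertices and at least one of its children avoid $U$. We claim that then

$$\sigma(X)=\sigma(Y)=\sigma(H).\tag{4}$$

By symmetry, let $X$ avoid $U$. Every vertex of $X$ and every own vertex of $H$ is then covered exactly once, by an edge of $N(x)$.

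*Case $\sigma(X)=0$.* By the parity rule, both ports of $X$ are matched inside $X$. So $a'$ is matched to $a$ or $b$, and $\sigma(H)=0$. An edge of $x$ that leaves $Y$ must end in $b'$. There is at most one such edge, so $\sigma(Y)=0$.

*Case $\sigma(X)=1$.* Now $a'a_X$ and $b_Xa_Y$ belong to $N(x)$. Let $F$ consist of these two edges and the edges of $x$ inside $X$.

- If $ab'\in x$, replace $F\cup\{ab'\}$ with $aa'$, $a_Yb'$, and all base edges inside $X$.
- If $b'b\in x$, replace $F\cup\{b'b\}$ with $a'b$, $a_Yb'$, and all base edges inside $X$.

Either replacement rematches the same vertices and so keeps the type. It gains the base edge at $a_X$. The only base edge that can be lost is $b'b$, which has a lower index, so $W$ increases. The gadgets inside $X$ get $\sigma=0$, and the edge at $a_Y$ leaves $Y$ both before and after. Hence $u$ does not increase.

As $x$ is reduced, neither $ab'$ nor $b'b$ is in $x$. Therefore $b'$ is matched to $b_Y$, and $a$ and $b$ are matched to the outside of $H$. This proves (4).

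At most $|U|$ gadgets have an own vertex in $U$. At most $|U|$ have two children that meet $U$, as these are the branching nodes of a tree with at most $|U|$ leaves. So at most $6c$ gadgets of positive height are not regular. With $H^*$ denoting the top gadget, telescoping gives

$$u(x)=2^d\sigma(H^*)+\sum_{H\text{ of height }h\ge1}2^{h-1}\bigl(\sigma(X)+\sigma(Y)-2\sigma(H)\bigr).$$

By (4), at most $6c+1$ terms are nonzero, and each of them is a power of two up to sign. Sum the positive terms first, so that all partial sums are nonnegative. Adding or subtracting a power of two changes the number of blocks of ones by at most one, which proves the lemma. □

**Proof of Theorem 5.** Let $A$ be the number whose $d$ binary digits are $r$ copies of $01$ followed by $2r$ zeros. Put $u^*:=A+2^{2r}-1<2^{d-1}$. Every integer in $[A,u^*]$ has at least $r$ blocks of ones.

For each admissible type that occurs among the points with $u\le u^*$, take the heaviest such point. These points are reduced and pairwise incomparable. They form the initial population $P_0$. Note that a mutation flips at least $\Delta$ core edges with probability at most

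$$(\kappa/m)^\Delta\le n^{-\Delta/2}.\tag{5}$$

First suppose that $6c+1<r$. For large $\kappa$, this includes all $c\le(\log\kappa)/25$. By Lemma 8, every member of $P_0$ has $u<A$. An offspring with $u\le u^*$ is either dominated by a member or equal to one, and leaves the population unchanged. Any other offspring requires at least $2^{2r-1}>\sqrt\kappa/32$ flips in the core. By (5), the expected runtime is $n^{\Omega(\sqrt\kappa)}$.

Otherwise $c\ge c':=\lceil(r-1)/6\rceil=\Theta(\log\kappa)$. Choosing both edges of any $c'$ of the two-edge paths gives distinct admissible types with $u=0$. Hence

$$|P_0|\ge\left(\frac{n}{4c'}\right)^{c'}\ge n^{c'/2},$$

and the population never shrinks. Consider the first $T:=\lfloor n^{c'/5}\rfloor$ iterations. The probability that some parent is not in $P_0$ is at most $T^2n^{-c'/2}\le n^{-c'/10}$. A parent from $P_0$ needs at least $2^{d-2}$ flips in the core to reach $u=2^d$. By (5), such a mutation occurs with probability at most $Tn^{-2^{d-3}}$. For large $\kappa$, the two probabilities add up to less than $1/2$. The expected runtime is therefore at least $T/2=n^{\Omega(\log\kappa)}$. □

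Taking $\kappa=\lfloor n^{1/3}\rfloor$ gives the lower bound $n^{\Omega(\log n)}$ for general graphs.

## 7. CONCLUSIONS

The suggestion of Brockhoff et al. is correct for maximum matching, including its weighted version. Two additional objectives, evaluated by summing over edges and pairs of adjacent edges, give Global SEMO a polynomial expected runtime on bipartite graphs and a quasi-polynomial one on all graphs. Neither the objectives nor the algorithm search for augmenting paths or handle blossoms explicitly. With the best choice of $c$, the worst-case expected runtime over all graphs and initial populations is $n^{\Theta(\log n)}$.

The lower bound has two restrictions. It starts from a specially chosen population, which the algorithm can reach but need not be likely to reach. It also concerns only the objectives of $\mathrm{MATCH}_c$. Whether it holds under random initialization, and whether other comparably simple objectives give polynomial time on all graphs, remain open.
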